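# Sharp limits on detecting one-inflation in capture–recapture regression when the order of truncation and inflation is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excess of individuals captured exactly once can be modelled by inflating a count distribution before or after truncating it at zero. Without covariates, the two orders give the same conditional likelihood. With covariates, Liu et al. (2022) derived an empirical likelihood score test for each order, and found in small samples that the first was more powerful under both. We determine how far such a conclusion can be taken, for bounded covariates and for Poisson regression or binomial regression with $K\ge3$ occasions. The two efficient scores can be negatively correlated, and we find the exact infimum of their correlation. This gives the exact worst-case local power of the best test when the order is unknown. For Poisson counts, no test can guarantee 40% efficiency under both orders. With one sufficiently dispersed covariate, low capture probabilities, and Poisson counts or $K\ge6$, the favoured test has limiting power zero against every amount of inflation of the other type. With one covariate and $K\le5$ this cannot happen. With two covariates the test can fail under its own model. Finally, we show that exactly one positive continuous weighting of the score, up to scale, is consistent for all designs and all covariate-dependent inflation. Its efficiency under the one-inflated zero-truncated Poisson model is at least $10/11$.

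## 1 Introduction

Abundance estimates from capture–recapture data depend heavily on the individuals seen only once. If some individuals avoid recapture, a model that ignores this can greatly overstate the population size (Godwin and Böhning, 2017; Böhning and van der Heijden, 2019). A test for one-inflation therefore often decides which estimate is reported.

Two models are in use. The zero-truncated one-inflated model adds mass at one and then removes the zeros. The one-inflated zero-truncated model reverses these steps. Böhning (2023) showed that their likelihoods are equivalent in the absence of covariates. Both are now available as regression models in software, whose description also cites this equivalence (Chlebicki and Beręsewicz, 2024).

For regression, Godwin and Böhning (2017) gave a conditional likelihood (CL) score test under the second model. Liu et al. (2022) developed empirical likelihood (EL) inference under both, including score tests $S$ and $S_e$ and a monotone EM algorithm. Liu et al. (2024) gave a related test for missing covariates. In the small-sample simulations of Liu et al. (2022), $S$ had the highest power whichever model generated the data, and they argued that it is locally more powerful than $S_e$.

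Their theory leaves two questions open. It gives the sign of the expected score at the true parameters, but the tests use a fit made under the null hypothesis, so consistency does not follow. It also does not say what any test can achieve when the order is unknown.

Other weaknesses of score tests are known. Freedman (2007) traced inconsistency to negative variance estimates and spurious roots; see also Karavarsamis et al. (2018). Min and Czado (2010) found large power losses in simulations of zero-modified regression. Sign reversal under misspecification has been studied for zero-inflated logistic regression by Tomo et al. (2026). In our examples the information is finite, the null CL is strictly concave, and the variance estimate plays no role. The score for inflation itself has the wrong sign.

We make three contributions. First, we obtain a bound on the local power of all tests, show that it is attained, and compute its worst case over designs. Second, we construct fixed alternatives against which $S$ has limiting power zero. In one family the maximum EL estimator reports no inflation at all, and we find the exact number of occasions at which such failure of $S$ becomes possible. Third, we identify the only weighted score test that is always consistent, and bound its loss of efficiency.

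Section 2 gives the models and the local bound. Section 3 treats fixed alternatives, Section 4 presents the consistent test, and Section 5 is a discussion. All proofs are in the Supporting Information that follows the references.

## 2 Limits on local power under one-inflated regression models

### 2.1 Model and data

A closed population consists of $N_0$ independent copies of $(X,Y)$, where $Y$ is the number of captures and $X=(1,X_1,\dots,X_d)^\top$ has unknown law $F$. Throughout, **$X$ is bounded and $\mathbb E(XX^\top)$ is positive definite**. We call $(F,\beta_0)$ a *design*, where $\beta_0$ is the true regression coefficient. Limits are taken as $N_0\to\infty$ with the design fixed.

Write $\eta=\beta^\top x$ and $\theta=e^\eta$. Let $f(y;\eta)$ be the $\mathrm{Bi}\{K,\theta/(1+\theta)\}$ mass function with $K\ge3$, or the Poisson mass function with mean $\theta$. We label the Poisson case $K=\infty$. Put $\pi=1-f(0;\eta)$.

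Under $f$, the number of recaptures $T=Y-1$ of a captured individual has mass function $c_t\theta^t/A$, where
$$
c_t=\frac1K\binom K{t+1}\quad\text{or}\quad c_t=\frac1{(t+1)!},\qquad A=\sum_{t\ge0}c_t\theta^t=\frac{\pi}{f(1;\eta)} .
$$
Its mean and variance are $m=(\log A)'$ and $v=m'$. Primes on functions of $\eta$ denote derivatives.

In both inflated models, an individual is captured with some probability $q$, and then
$$
P(t\mid x)=\epsilon I(t=0)+(1-\epsilon)c_t\theta^t/A. \tag{1}
$$
For a parameter $0<w\le1$, the models are as follows.

* **Model 1** (zero-truncated one-inflated): $q=1-w+w\pi$ and $\epsilon=(1-w)/q$.
* **Model 2** (one-inflated zero-truncated): $q=\pi$ and $\epsilon=1-w$.

Unless stated otherwise, $w$ is constant. By *covariate-dependent inflation* we mean either model with a measurable $w(x)\le1$ that is bounded away from zero.

We observe $(x_i,t_i)$ for the $n$ captured individuals. Their covariates have law $dG\propto q\,dF$. The log-EL of Liu et al. (2022) is
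$$
\tilde\ell=\log\binom Nn+(N-n)\log\alpha+\sum_{i=1}^n\log\{p_iq_iP(t_i\mid x_i)\},\qquad \alpha=1-\sum_{i=1}^np_iq_i, \tag{2}
$$
where $N\ge n$ is an integer and $(p_i)$ is a probability vector. We test $H_0:w=1$ at level $a<1/2$, and write $z_a=\Phi^{-1}(a)$.

### 2.2 Score statistics

Let $(\tilde N,\tilde\beta)$ be the maximum EL estimator under $H_0$, and let $\tilde\eta_i=\tilde\beta^\top x_i$. The two scores of Liu et al. (2022) are
$$
U_1=\tilde N-\sum_{t_i=0}\frac1{f(1;\tilde\eta_i)},\qquad U_2=n-\sum_{t_i=0}A(\tilde\eta_i).
$$
We write their statistics $S$ and $S_e$ as $S_1$ and $S_2$. Thus $S_j=U_j/(n^{1/2}\tilde\sigma_j)$, and the test rejects when $S_j\le z_a$. We allow any positive $\tilde\sigma_j$ that is bounded in probability and is consistent under $H_0$ for the asymptotic standard deviation. Our zero-power results use only its positivity.

Let $\check\beta$ be the maximum CL estimator under $H_0$, and let $\check\eta_i=\check\beta^\top x_i$. For a positive continuous weight $\omega$ on $\mathbb R$, define
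$$
V(\omega)=\sum_{i=1}^n\omega(\check\eta_i)\{A(\check\eta_i)I(t_i=0)-1\},\qquad b_\omega=\frac{\omega m}{v},\qquad \kappa=\frac{v(A-1)}{m^2}-1.
$$
We use three weights,
$$
\omega_0=v/m,\qquad \omega_1=1/\pi,\qquad \omega_2=1,
$$
and abbreviate the subscript $\omega_j$ to $j$. Thus $b_0=1$, $b_2=m/v$ and $b_1=b_2/\pi$.

Under $H_0$, evaluate all functions at $\eta_0=\beta_0^\top X$ and set $\langle g_1,g_2\rangle=\mathbb E_G(vg_1g_2)$. Let $\Pi$ be the orthogonal projection onto the span of the components of $X$, and put $g^\perp=g-\Pi g$. Define
$$
s_\omega=\omega\{AI(T=0)-1\}+(\Pi b_\omega)(T-m),\qquad C_{ij}=\langle\kappa b_i,b_j\rangle+\langle b_i^\perp,b_j^\perp\rangle. \tag{3}
$$

Under an alternative, let $\mu=(1-\epsilon)m(\eta_0)$ be the true conditional mean of $T$. Let $\eta^*=\beta^{*\top}X$ solve
$$
\mathbb E_G[X\{m(\eta^*)-\mu\}]=0, \tag{4}
$$
and put $D(\omega)=\mathbb E_G[\omega(\eta^*)\{A(\eta^*)P(0\mid X)-1\}]$.

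**Lemma 1.**

(a) *Under either model, including covariate-dependent inflation, $U_j=-V(\omega_j)+o_p(n^{1/2})$ for $j=1,2$. Also $V(\omega)/n\to D(\omega)$ and $\tilde N/n\to\mathbb E_G\{1/\pi(\eta^*)\}$ in probability.*

(b) *We have $\kappa>0$. Under $H_0$, $V(\omega_j)=\sum_is_j(x_i,t_i)+o_p(n^{1/2})$ for $j=0,1,2$. The $s_j$ have conditional mean zero given $X$, are uncorrelated with $X(T-m)$, and have covariances $C_{ij}$.*

(c) *Consider alternatives with $\epsilon=ug(x)+O(u^2)$ and $q=\pi+O(u)$ uniformly as $u\downarrow0$, where $g$ is bounded. Then*
$$
D(\omega)/u\to\langle gb_2,\ \kappa b_\omega+b_\omega^\perp\rangle .
$$

Hence the power of $S_j$ tends to one if $D(\omega_j)>0$, and to zero if $D(\omega_j)<0$. The lemma also shows that $U_2$ and the CL score $-V(1)$ agree to first order.

### 2.3 A sharp bound for all tests

Let $\sigma_j^2=C_{jj}$, $\rho=C_{12}/(\sigma_1\sigma_2)$ and $n_0=N_0\mathbb E_F\pi$. A *local sequence* of Model $j$ with signal $h\ge0$ has $w=1-h/(\sigma_jn_0^{1/2})$. Its other parameters $(N',\beta',F')$ are such that $N'/N_0-1$, $\beta'-\beta_0$ and $\sup|dF'/dF-1|$ are $O(N_0^{-1/2})$.

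A sequence of tests has *level $a$* if its upper limiting rejection probability is at most $a$ along every local sequence with $h=0$. The tests may be tailored to the design. Let $B_j(h)$ be the infimum of the lower limiting power over local sequences of Model $j$ with signal $h$. We say that the test has *efficiency at least $\mathcal E$* under Model $j$ if
$$
B_j(h)\ge\Phi(z_a+\mathcal E^{1/2}h)\quad\text{for all }h>0.
$$

For standard normal $Z_1,Z_2$ that are jointly normal with correlation $\rho$, put
$$
\Lambda=\tfrac12e^{-h^2/2}(e^{hZ_1}+e^{hZ_2}),\qquad M(h,\rho)=\min_{c\ge0}\{ca+\mathbb E(\Lambda-c)_+\}.
$$
Finally, define the constant $\rho_K>0$, which depends only on the count family, by
$$
\rho_K^2=\sup_{\eta\in\mathbb R}\frac{(v-m)^2}{v(A-1-2m+v)}. \tag{5}
$$

**Theorem 1.** *Let $3\le K\le\infty$, and consider tests of level $a$.*

(a) *For every design, $B_j(h)\le\Phi(z_a+h)$, with equality for $S_j$. A test that attains equality under Model $j$ for one $h>0$ has $B_{3-j}(h)=\Phi(z_a+\rho h)$ for all $h>0$.*

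(b) *For every design and $h>0$, the largest attainable value of $\min_jB_j(h)$ is $M(h,\rho)$. The largest efficiency attainable under both models at once is $(1+\rho)/2$. It is attained by $(S_1+S_2)/(2+2\tilde\rho)^{1/2}$, where $\tilde\rho$ is the plug-in estimate from (3).*

(c) *The infimum of $\rho$ over all designs of all dimensions is $-\rho_K$. It is approached with at most two covariates, and with one in the Poisson case. The worst-case values in (b) are therefore exactly $M(h,-\rho_K)$ and $(1-\rho_K)/2$.*

Parts (a) and (b) adapt Neyman–Pearson theory to unknown $N$ and $F$, and the sum in (b) is the maximin efficiency robust statistic of Gastwirth (1966). The main content is (c). When $\rho<0$, *every* test that is efficient for one order has local power below its level under the other.

For Poisson counts, evaluating (5) at $\theta=1.4$ gives $\rho_\infty>0.21$, so the guaranteed efficiency is below 40%. Section S6 shows that $\rho_\infty^2\le1/11$. Numerically, $\rho_\infty\approx0.215$ and $(1-\rho_\infty)/2\approx0.39$.

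## 3 Extension to fixed alternatives

Model $j$ corresponds to $u=1-w$ and $g=\omega_j$ in Lemma 1(c). So if $\rho<0$, each of $S_1$ and $S_2$ has limiting power zero under the other model for every fixed $w_0<1$ close enough to one. For $S_1$ the failure can extend to all $w_0$.

### 3.1 One covariate

Let $d=1$ and $\eta_0=\log\delta+z$, where $z=\beta_{01}X_1$ and $\beta_{01}\ne0$. Fix $F$ and $\beta_{01}$, so that $\delta$ measures the capture effort. With $d\nu\propto e^{2z}dF$, define
$$
J=\mathbb E_\nu(e^z)\mathbb E_\nu(e^{-z})+\frac{\mathrm{cov}_\nu(z,e^z)\,\mathrm{cov}_\nu(z,e^{-z})}{\mathrm{var}_\nu(z)},\qquad J_K=\frac{K+1}{K-5},\qquad J_\infty=1.
$$

**Theorem 2.** *Suppose that $6\le K\le\infty$, that $J<-J_K$, and that the data follow Model 2.*

(a) *There is $\delta_0>0$ such that, for each $\delta<\delta_0$, we have $\rho<0$ and the power of $S_1$ tends to zero for every $w_0\in(0,1)$.*

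(b) *Fix $w_0\in(0,1)$, and let $(\hat N,\hat\beta,\hat w)$ be the global maximum EL estimator under Model 1. For each sufficiently small $\delta$, $\mathrm{pr}(\hat w=1)\to1$, and $\hat N/N_0$ converges in probability to $w_0^{-1}\{1+O(\delta)\}$.*

**Remark 1.** If $z$ is normal with variance $\tau^2$, then $J=(1-\tau^2)e^{\tau^2}$. By dominated convergence, the theorem applies to a normal covariate truncated to a long enough interval whenever $(\tau^2-1)e^{\tau^2}>J_K$. It suffices that $\tau\ge1.14$ for Poisson counts, or $\tau\ge1.18$ for $K=17$. The Poisson simulations of Liu et al. (2022) use a normal covariate with $\tau$ well below this threshold.

For example, suppose that 90% of captured individuals avoid recapture. In the setting of part (b), fitting Model 1 finds no inflation and overestimates abundance about tenfold.

The restriction $K\ge6$ cannot be weakened.

**Theorem 3.** *Let $d=1$ and $K\in\{3,4,5\}$. For every design, $\rho>0$, and both $S_1$ and $S_2$ are consistent under Model 2 for every $w_0\in(0,1)$.*

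### 3.2 Two covariates

With a second covariate, neither a small $K$ nor a correctly chosen model protects $S_1$.

**Theorem 4.** *Fix $3\le K\le\infty$, $w_0\in(0,1)$, either model, and an open interval $\mathcal I$. There is a four-point design with $d=2$ and $\eta_0\in\mathcal I$ for which the following hold.*

(a) *The power of $S_1$ tends to zero. The design can be chosen to make the limit of $\tilde N/N_0$ arbitrarily large.*

(b) *If Model 1 is both true and fitted, then with probability tending to one the null fit is a local maximum of (2) over $w\le1$. Its value is below the global maximum by at least a positive constant times $N_0$.*

Thus monotonicity of the EM algorithm, proved in Theorem 1 of Liu et al. (2022), cannot be supplemented by a general statement that every local maximum is global.

## 4 A score test that is consistent for every design

The failures above come from the term $b_\omega^\perp$ in (3). It vanishes for $\omega_0=v/m$, which leads to the statistic
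$$
S_0=-\frac{\sum_{i=1}^n(v/m)(\check\eta_i)\{A(\check\eta_i)I(t_i=0)-1\}}{\{\sum_{i=1}^n(v\kappa)(\check\eta_i)\}^{1/2}} .
$$
We reject when $S_0\le z_a$. The statistic needs only the zero-truncated regression fit, and its variance estimate is always positive.

**Theorem 5.** *Let $3\le K\le\infty$.*

(a) *For every design, $S_0\to\mathrm N(0,1)$ in distribution under $H_0$. Its power tends to one under every covariate-dependent inflation with $\mathrm{pr}\{w(X)<1\}>0$.*

(b) *Let $\omega$ be positive, continuous and not a multiple of $v/m$. There are a three-point design with one covariate and a covariate-dependent inflation for which $D(\omega)<0$. Any test that rejects only when $V(\omega)>0$ then has limiting power zero.*

(c) *For Poisson counts and every design, $S_0$ has efficiency at least $10/11$ under Model 2.*

Part (a) uses the convexity argument that classically explains excess zeros in mixtures (Shaked, 1980). The weight $v/m$ is what allows that argument to survive a misspecified regression fit.

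## 5 Discussion

Once covariates are included, the order of truncation and inflation affects whether inflation is detected at all. A non-significant $S_1$, or an estimate $\hat w=1$, need not be evidence against inflation. The sum in Theorem 1(b) is the maximin-efficiency compromise between the two constant-$w$ models. The test $S_0$ is preferable when consistency against an unknown mechanism is required.

Our results are asymptotic, and we have not studied finite samples. The designs in Theorems 1(c) and 2 contain individuals with small capture probabilities. The design in Theorem 4 allows high capture probabilities but contains a rare point of high leverage. We claim no efficiency bound for $S_0$ under Model 1. We also leave open whether $S_2$ is always consistent under Model 2, and whether $S_1$ is always consistent under Model 1 when $d=1$.

## Supporting Information

Let $k=K$ for binomial counts and $k=1$ for Poisson counts. As $\theta\to0$, the series for $A$ gives
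$$
\pi=k\theta\{1+O(\theta)\},\quad m=c_1\theta\{1+\gamma\theta+O(\theta^2)\},\quad b_2=1+O(\theta),\quad\kappa=O(\theta), \tag{6}
$$
where $\gamma=2c_2/c_1-c_1$. The pair $(c_1,\gamma)$ equals $((K-1)/2,(K-5)/6)$ for binomial counts and $(1/2,1/6)$ for Poisson counts.

### S1 Proof of Lemma 1

(a) The mean $\mu$ stays in a compact subset of $(0,K-1)$. Hence $\mathbb E_G\{\mu\eta-\log A(\eta)\}$ is strictly concave in $\beta$ and tends to $-\infty$ as $\|\beta\|\to\infty$. So (4) has a unique solution, and $\check\beta\to\beta^*$ in probability by concavity. The uniform law of large numbers gives $V(\omega)/n\to D(\omega)$.

Put $g_i=p_iq_i/(1-\alpha)$, which ranges freely over probability vectors. Then (2) becomes
$$
\tilde\ell=\Psi(N,\alpha)+L(\beta,w)+\sum_i\log g_i,\qquad\frac1{1-\alpha}=\sum_i\frac{g_i}{q_i}. \tag{7}
$$
Here $L=\sum_i\log P(t_i\mid x_i)$, and $\Psi\le0$ is the log-probability of $n$ under $\mathrm{Bi}(N,1-\alpha)$. The maximizing $N$ is within one of $n/(1-\alpha)$. By Stirling's formula, the maximum is
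$$
\Psi^*(\alpha)=-\tfrac12\log(n\alpha)+\text{constant}+o(1),
$$
uniformly on compact subsets of $(0,1)$.

Compare the null maximizer with the point $\beta=\check\beta$, $g_i=1/n$. The value $\check\alpha$ at this point has a limit in $(0,1)$, and
$$
\{L(\check\beta,1)-L(\tilde\beta,1)\}+\Big\{-\sum_i\log(n\tilde g_i)\Big\}\le\Psi^*(\tilde\alpha)-\Psi^*(\check\alpha).
$$
With probability tending to one, the first term is at least a positive constant times $n\min(\|\tilde\beta-\check\beta\|^2,1)$. By Pinsker's inequality, the second is at least $(n/2)(\sum_i|\tilde g_i-1/n|)^2$.

The right side is at most $O_p(\log n)$, so $\tilde\alpha-\check\alpha\to0$. It follows that the right side is in fact $o_p(1)$. Therefore $\tilde\beta-\check\beta$ and $\sum_i|\tilde g_i-1/n|$ are $o_p(n^{-1/2})$, and
$$
\tilde N=\sum_i1/\pi(\check\eta_i)+o_p(n^{1/2}).
$$
Since $1/f(1;\eta)=A/\pi$, the remaining claims follow.

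(b) The gradient of $V(\omega_j)/n$ in $\beta$ converges to $\mathbb E_G(vb_jX)$. Also
$$
\check\beta-\beta_0=\{\mathbb E_G(vXX^\top)\}^{-1}n^{-1}\sum_ix_i(t_i-m)+o_p(n^{-1/2}).
$$
A Taylor expansion gives the stated representation.

Given $X$, the variable $AI(T=0)-1$ has mean zero, variance $A-1$, and covariance $-m$ with $T$. Hence
$$
R=(v/m)\{AI(T=0)-1\}+T-m
$$
is conditionally uncorrelated with $T$ and has conditional variance $v\kappa$. This variance is positive, because $I(T=0)$ is not affine in $T$ when $K\ge3$. The remaining claims follow from $s_\omega=b_\omega R-b_\omega^\perp(T-m)$.

(c) The implicit function theorem applied to (4) gives $\eta^*=\eta_0-u\Pi(gb_2)+O(u^2)$. Consequently
$$
A(\eta^*)P(0\mid X)-1=u\{g(A-1)-m\Pi(gb_2)\}+O(u^2).
$$
Now use $\omega(A-1)=v(1+\kappa)b_\omega b_2$, $\omega m=vb_\omega$, and the self-adjointness of $\Pi$. ∎

### S2 Proof of Theorem 1

*Local limits.* Every local sequence is contiguous to the null law at $(N_0,\beta_0,F)$. For the binomial count $n$, this follows from the local limit theorem. Given $n$, it follows because the chi-square divergence of one observation is $O(1/N_0)$. So the expansions in Lemma 1 persist along local sequences.

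Under Model $j$, Lemma 1(b) shows that the mean of $s_i$ is $(1-w)C_{ij}+O(1/N_0)$. By the central limit theorem, $(-S_1,-S_2)$ is asymptotically normal with unit variances and correlation $\rho$. Its mean is $h(1,\rho)$ under Model 1 and $h(\rho,1)$ under Model 2.

*Least favourable sequences.* Under Model $j$, choose $\beta'$ so that $(\beta'-\beta_0)^\top x=(1-w)\Pi b_j$. With $q$ the resulting capture probability, take $dF'\propto dG/q$, where $G$ is the null law of the observed covariates. Take $N'=\lfloor n_0/\mathbb E_{F'}q\rfloor$.

This is a local sequence that leaves $G$ unchanged. The mean of $n$ changes by $O(1)$, and its variance by a factor tending to one. The law of $n$ therefore changes by $o(1)$ in total variation, and we may replace it by its null law. The score of (1) along this path is $s_j$, so the likelihood ratio is
$$
\Lambda_j=\exp\{-hS_j-h^2/2+o_p(1)\}.
$$
Both $\Lambda_j$ and its weak limit have mean one, so $\Lambda_j$ is uniformly integrable.

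(a) Let $\psi$ be a test of level $a$. Put $\psi_j=I(S_j\le z_a)$ and $c=\exp(-hz_a-h^2/2)$. Under the null law,
$$
\mathbb E\{(\psi_j-\psi)(\Lambda_j-c)\}=\mathbb E\{|\psi_j-\psi|\,|\Lambda_j-c|\}+o(1).
$$
This gives the bound. If $\psi$ attains it, both sides tend to zero. The limit of $\Lambda_j$ has no atoms, so $\psi-\psi_j\to0$ in probability. By contiguity, $\psi$ and $\psi_j$ have the same limiting power along every local sequence.

(b) For $\bar\Lambda=(\Lambda_1+\Lambda_2)/2$ and $c\ge0$,
$$
\mathbb E(\psi\bar\Lambda)\le c\,\mathbb E\psi+\mathbb E(\bar\Lambda-c)_+ .
$$
Passing to the limit gives $\min_jB_j(h)\le M(h,\rho)$. Now consider the test that rejects for large $e^{-hS_1}+e^{-hS_2}$, calibrated with $\tilde\rho$. By symmetry its two limiting powers are equal, and by the Neyman–Pearson lemma their average is $M(h,\rho)$.

As $h\to0$, we have $\Lambda=1+h(Z_1+Z_2)/2+O(h^2)$ in $L^1$. Hence
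$$
M(h,\rho)=a+h\,\Phi'(z_a)\{(1+\rho)/2\}^{1/2}+O(h^2),
$$
which bounds the common efficiency by $(1+\rho)/2$. The local limits show that the standardized sum attains this value.

(c) Algebra shows that the ratio in (5) equals $(b_2-1)^2/\{(b_2-1)^2+\kappa b_2^2\}$. Since $X$ contains an intercept,
$$
(1-\rho_K^2)\|b_2^\perp\|^2\le(1-\rho_K^2)\|b_2-1\|^2\le\rho_K^2\langle\kappa b_2,b_2\rangle .
$$
Thus $\|b_2^\perp\|\le\rho_K\sigma_2$. The first term of $C_{12}$ is positive, so
$$
C_{12}>-\|b_1^\perp\|\,\|b_2^\perp\|\ge-\rho_K\sigma_1\sigma_2 .
$$

For sharpness, fix $\eta$ with $b_2(\eta)\ne1$. Take $l=2$ if $b_2(\eta)<1$, and $l=3$ otherwise. Use the support points $(1,i,\dots,i^{l-1})^\top$ for $i=0,\dots,l$, with linear predictors $\eta-iH$. Choose $F$ so that $v\,dG$ has masses proportional to $\nu_0=1$ and $\nu_1=\dots=\nu_l=H$. The normalizing constant does not affect $\rho$, and we drop it.

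Let $\lambda_i=(-1)^i\binom li$. The orthogonal complement of the span of $X$ is spanned by $(\lambda_i/\nu_i)$. Therefore
$$
\langle b_j^\perp,b_{j'}^\perp\rangle=\frac{\Delta_j\Delta_{j'}}{\sum_i\lambda_i^2/\nu_i},\qquad\Delta_j=\sum_i\lambda_ib_j(\eta-iH).
$$
As $H\to\infty$, the denominator tends to one. By (6),
$$
\Delta_2\to b_2(\eta)-1,\qquad\langle\kappa b_2,b_2\rangle\to(\kappa b_2^2)(\eta),
$$
$$
\Delta_1\sim(-1)^le^{lH-\eta}/k,\qquad\langle\kappa b_1,b_1\rangle=O(He^{lH})=o(\Delta_1^2).
$$
The Cauchy–Schwarz inequality gives $\langle\kappa b_1,b_2\rangle=o(|\Delta_1|)$. Hence
$$
\rho\to-\frac{|b_2-1|}{\{(b_2-1)^2+\kappa b_2^2\}^{1/2}},
$$
evaluated at $\eta$. Optimizing over $\eta$ gives $-\rho_K$. For Poisson counts, $b_2<1$ by (11) below, so $l=2$.

Finally, Kahane's (1985) inequality states the following. For a centred Gaussian vector, nonnegative weights $p_i$, and a convex function $\varphi$ of polynomial growth, $\mathbb E\varphi(\sum_ip_ie^{Z_i-\mathbb EZ_i^2/2})$ does not decrease when the covariances are increased entrywise. So $M(h,\rho)$ is nondecreasing in $\rho$. It is also continuous in $\rho$, and its infimum over designs is $M(h,-\rho_K)$. ∎

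### S3 Proof of Theorem 2

(a) Write $\theta_0=\delta e^z$ and $e^{\eta^*}=w_0\theta_0e^\xi$, with $\xi$ affine in $z$. Write (4) as an integral against $\pi(\eta_0)\,dF$ and divide by $w_0\delta^2$. The resulting equation extends smoothly to a neighbourhood of $(w_0,\delta)\in[0,1]\times\{0\}$. At $\delta=0$ it reads $\mathbb E_\nu\{X(e^\xi-1)\}=0$.

By the implicit function theorem and compactness, $\xi$ is smooth in $(w_0,\delta)$ on such a neighbourhood. By (6),
$$
\xi=\gamma(1-w_0)\delta\,\Pi_\nu e^z+O(\delta^2),
$$
where $\Pi_\nu$ projects onto affine functions in $L^2(\nu)$. Note that $J=\mathbb E_\nu(e^{-z}\Pi_\nu e^z)$.

We have $\log A=c_1\theta+c_1\gamma\theta^2/2+O(\theta^3)$ and $P(0\mid X)=1-w_0\{1-1/A(\eta_0)\}$. It follows that
$$
A(\eta^*)P(0\mid X)-1=c_1w_0\theta_0\{\xi+\tfrac12(1-w_0)(c_1-\gamma)\theta_0\}+O(\delta^3).
$$
The left side is smooth and vanishes when $w_0=0$ or $\delta=0$. It therefore remains smooth after division by $\pi(\eta^*)$, which is $w_0\delta$ times a positive smooth function.

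So $D(\omega_1)$ is smooth, and it vanishes when $w_0=1$ or $\delta=0$. We may write $D(\omega_1)=(1-w_0)\delta\,\Omega(w_0,\delta)$ with $\Omega$ continuous. As $\delta\to0$, $G$ tends to the law proportional to $e^{-z}d\nu$. Hence
$$
\Omega(w_0,0)=\frac{c_1\{\gamma J+(c_1-\gamma)/2\}}{k\,\mathbb E_\nu e^{-z}}=\frac{c_1\gamma(J+J_K)}{k\,\mathbb E_\nu e^{-z}}<0 .
$$
By compactness, $\Omega<0$ on $[0,1]\times[0,\delta_0]$ for some $\delta_0>0$. Lemma 1(a) gives zero limiting power. Lemma 1(c) gives $C_{12}=\delta\,\Omega(1,\delta)<0$.

(b) In this part, $P$ denotes the fitted law under Model 1 and $P^0$ the true law. With $r=(1-w)/w$,
$$
P(t\mid x)=\frac{c_t\theta^t}{A+r/f(1;\eta)}\le\frac{wc_t\theta^t}{A},\qquad t\ge1 .
$$
Since $c_1,c_3>0$, we get $\log P(2\mid x)\le\log w-|\eta|+\text{constant}$. Hence the upper level sets of $Q(\beta,w)=\mathbb E\log P(T\mid X)$ are compact in $\mathbb R^2\times(0,1]$. Also, $n^{-1}\sum_{t_i=2}|\beta^\top x_i|$ has a positive limit uniformly over unit vectors $\beta$. So each upper level set of $L/n$ lies in a fixed compact set with probability tending to one.

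*Step 1: locating the maximizers of $Q$ as $\delta\to0$.* At $w=1$ and $\theta=w_0\theta_0$, the ratio $P^0/P$ is $1+O(\delta)$ for $t\le1$. For $t\ge2$ its logarithm is $O(t)$. Summing $P^0\log(P^0/P)-P^0+P$ shows that the Kullback–Leibler divergence is $O(\delta^2)$.

Every maximizer of $Q$ therefore has squared Hellinger distance $O(\delta^2)$ from the truth. The density $dG/dF$ is bounded above and below, uniformly in small $\delta$. So, in $F$-probability, $P(1\mid X)/\delta\to c_1w_0e^z$ and $P(2\mid X)/\delta^2$ is bounded. Moreover,
$$
P(1\mid x)\le c_1\theta=\frac{c_1^2P(2\mid x)}{c_2P(1\mid x)} .
$$
Thus the affine function $\zeta=\log(\theta/\delta)$ is bounded in probability, and its coefficients are bounded.

Put $u=r/(k\delta)$. Any subsequential limit of $(\zeta,u)$, with $u\in[0,\infty]$, satisfies
$$
e^\zeta/(1+ue^{-\zeta})=w_0e^z\quad F\text{-almost surely}.
$$
So $u<\infty$, $\zeta$ is not constant, and $\log(1+ue^{-\zeta})$ is affine on the support. The support has at least three points, since otherwise $J=1$. Strict convexity now forces $u=0$ and $\zeta=\zeta_0:=z+\log w_0$.

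*Step 2: uniqueness.* Let $\chi=1+r/f(1;\eta)$. Up to a term free of the parameters,
$$
Q=\mathbb E_G\big[\mu\zeta-\{1-P^0(0\mid X)\}\log\chi-\log\{1+(A-1)/\chi\}\big].
$$
Each of $\mu$, $1-P^0(0\mid X)$ and $A-1$ is $\delta$ times a smooth function. So this expression divided by $\delta$ is smooth in $(\zeta,u,\delta)$ up to $\delta=0$.

At $(\zeta_0,0,0)$, its Hessian in $(\zeta,u)$ is a negative multiple of the Gram matrix of $(1,X_1,-e^{-\zeta_0})$ in $L^2(\nu)$. That matrix is positive definite. For small $\delta$, $Q$ is therefore strictly concave on a fixed convex neighbourhood of $(\zeta_0,0)$.

This neighbourhood contains all maximizers by Step 1, and it contains the point corresponding to $(\beta^*,1)$. At that point the gradient in $\beta$ vanishes, and $\partial Q/\partial r=D(\omega_1)<0$. Hence $(\beta^*,1)$ is the unique maximizer.

*Step 3: the EL estimator.* Fix such a $\delta$. By (7), $L(\hat\beta,\hat w)\ge L(\check\beta,1)-O_p(\log n)$. Compactness and the uniform law of large numbers give $(\hat\beta,\hat w)\to(\beta^*,1)$ in probability.

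Comparison with $g_i=1/n$ at the same $(\hat\beta,\hat w)$ gives $\sum_i|\hat g_i-1/n|\to0$, as in S1. So $\hat N/n\to\mathbb E_G\{1/\pi(\eta^*)\}$. With $N$, $\beta$ and $(p_i)$ fixed, differentiating (2) gives
$$
\frac{\partial\tilde\ell}{\partial w}=\frac1w\Big\{N-\sum_{t_i=0}\frac1{1-w+wf(1;\eta_i)}\Big\}. \tag{8}
$$
At the maximizer, (8) divided by $n$ converges to $-D(\omega_1)>0$. A positive derivative at a maximizer is possible only if $\hat w=1$. Finally,
$$
\hat N/N_0\to\mathbb E_F\{\pi(\eta_0)/\pi(\eta^*)\}=w_0^{-1}\{1+O(\delta)\}.\qquad∎
$$

### S4 A convexity inequality and the proof of Theorem 3

**Lemma 2.** *Let $3\le K\le\infty$. Under any covariate-dependent inflation with $\mathrm{pr}\{w(X)<1\}>0$,*
$$
D(\omega)>\mathbb E_G[b_\omega(\eta^*)\{m(\eta^*)-\mu\}]. \tag{9}
$$

*Proof.* Define $p$ on $[0,K-1)$ by $p\{m(\eta)\}=1/A(\eta)$ and $p(0)=1$. It is continuous, and its derivative at $m(\eta)$ is $-b_2/A$.

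For binomial counts, let $\Gamma=(1+\theta)^{K-2}$ and $W\sim\mathrm{Bi}\{K-2,\theta/(1+\theta)\}$. For Poisson counts, let $\Gamma=e^\theta$ and let $W$ be Poisson with mean $\theta$. Direct differentiation gives $v=\Gamma(A-1)/A^2$. Comparing coefficients gives $A'=2c_1\theta\Gamma\,\mathbb E\{1/(W+2)\}$. Hence
$$
\frac{b_2}{A}=\frac{A'}{\Gamma(A-1)}=2c_1\,\mathbb E\Big(\frac1{W+2}\Big)\,\frac{\theta}{A-1}. \tag{10}
$$
The last two factors are strictly decreasing in $\theta$, so $p$ is strictly convex. Jensen's inequality and the tangent at $m(\eta^*)$ give
$$
P(0\mid X)=\epsilon p(0)+(1-\epsilon)p\{m(\eta_0)\}\ge p(\mu)\ge\frac{1+b_2(\eta^*)\{m(\eta^*)-\mu\}}{A(\eta^*)} .
$$
The first inequality is strict where $\epsilon>0$. Substitution into $D(\omega)$ proves (9). ∎

*Proof of Theorem 3.* We first show that $b_1$ and $b_2$ are convex in $\eta$. Let
$$
Q_K=\sum_{t\ge1}\binom K{t+1}\theta^{t-1},\qquad R_K=\sum_{t\ge1}t\binom K{t+1}\theta^{t-1}.
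$$
By (10), $Kb_1=(1+\theta)^2R_K/(\theta Q_K)$ and $b_2=b_1\{1-(1+\theta)^{-K}\}$. Applying $\theta\,d/d\theta$ twice gives
$$
Kb_1''=\frac1\theta+\frac{\theta H_{1K}(\theta)}{Q_K^3},\qquad Kb_2''=\frac{\theta H_{2K}(\theta)}{(1+\theta)^KQ_K^3}.
$$
The polynomials have the following coefficients, all nonnegative.

| Polynomial | Coefficients of $1,\theta,\theta^2,\dots$ |
|---|---|
| $H_{13}$ | 42, 58, 18, 2 |
| $H_{14}$ | 480, 1312, 1308, 648, 196, 36, 3 |
| $H_{15}$ | 3000, 12200, 20400, 19200, 11910, 5370, 1790, 418, 60, 4 |
| $H_{23}$ | 27, 180, 324, 276, 119, 24, 2 |
| $H_{24}$ | 144, 2784, 9408, 16080, 16832, 11528, 5316, 1676, 359, 48, 3 |
| $H_{25}$ | 0, 20000, 106000, 278000, 465500, 546400, 471600, 308600, 156475, 62220, 19310, 4540, 759, 80, 4 |

Next we use a sign-change argument in the manner of Karlin and Novikoff (1963). Suppose that $\mathbb E_G\{Xg(X_1)\}=0$ and that $g$ has the same sign as a continuous convex function. We claim that $\mathbb E_G(bg)\ge0$ for every convex $b$ on $\mathbb R$.

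Work on a compact interval containing the support. If $g\ge0$ there, then $g=0$ almost surely. Otherwise $\{g<0\}$ is a nondegenerate interval. Let $\ell$ be the affine function that agrees with $b$ at its endpoints. Then $(b-\ell)g\ge0$ and $\mathbb E_G(\ell g)=0$, which proves the claim.

Taking $g=vb_2^\perp$ and $b=b_1(\eta_0)$ gives $\langle b_1^\perp,b_2^\perp\rangle\ge0$. Hence $\rho>0$.

Under Model 2, $\mu=m\{\phi(\eta_0)\}$, where $\phi(\eta)=m^{-1}\{w_0m(\eta)\}<\eta$. Differentiation gives
$$
\phi'=\frac{b_2(\phi)}{b_2(\eta)},\qquad\phi''=\phi'\,\frac{b_2'(\phi)-b_2'(\eta)}{b_2(\eta)}\le0 .
$$
So $g=m(\eta^*)-\mu$ has the sign of the convex function $\eta^*-\phi(\eta_0)$. It is orthogonal to $X$ by (4). The claim and (9) give $D(\omega_j)>0$ for $j=1,2$. ∎

### S5 Proof of Theorem 4

(a) In either model, $\epsilon$ is a function of $\eta$. Put $\phi(\eta)=m^{-1}[\{1-\epsilon(\eta)\}m(\eta)]$. We first check that $\phi$ is not affine. Since $\phi<\eta$ everywhere, an affine $\phi$ would make $\phi-\eta$ constant.

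* In Model 1, $\phi-\eta\to-\infty$ as $\eta\to-\infty$, so this is impossible.
* In Model 2, the constant would be $\log w_0$. Iterating $m(\eta+\log w_0)=w_0m(\eta)$ would give $m=c_1\theta$, which is false.

As $\phi$ is analytic, there are equally spaced $\eta_1<\eta_2<\eta_3$ in $\mathcal I$ with
$$
\Delta=\phi(\eta_2)-\{\phi(\eta_1)+\phi(\eta_3)\}/2\ne0 .
$$
Let $\varsigma$ be the sign of $\Delta$. For small $u>0$, take the support points
$$
x_1=(1,-1,0)^\top,\quad x_2=(1,0,u)^\top,\quad x_3=(1,1,0)^\top,\quad x_4=(1,0,-\varsigma)^\top,
$$
and $\beta_0=(\eta_2,\eta_3-\eta_2,0)^\top$. The true means $\mu_i$ do not depend on $u$. We have $\sum_i\lambda_ix_i=0$ for
$$
\lambda=\big((\varsigma+u)/2,\ -\varsigma,\ (\varsigma+u)/2,\ -u\big).
$$

We now choose the limiting null fit, and then a law $G$ that produces it. Define $\beta^*$ by
$$
\eta_1^*=\phi(\eta_1)+\Delta/3,\qquad\eta_2^*=\phi(\eta_2)-\Delta/3,\qquad\eta_3^*=\phi(\eta_3)+\Delta/3 .
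$$
Then $\eta_4^*=(\eta_1^*+\eta_3^*)/2-|\Delta|/(3u)$. For small $u$, $m(\eta_i^*)-\mu_i$ has the sign of $\lambda_i$ for all four $i$. So
$$
G_i\propto\lambda_i/\{m(\eta_i^*)-\mu_i\}
$$
defines a probability law that satisfies (4). It is the law of the observed covariates when $F_i\propto G_i/q_i$.

As $u\to0$, $G_4$ is of exact order $u$, while $1/\pi(\eta_4^*)$ is of exact order $e^{|\Delta|/(3u)}$. Moreover,
$$
A(\eta_4^*)P(0\mid x_4)-1\to P(0\mid x_4)-1<0 .
$$
The other three points make bounded contributions to $D(\omega_1)$. Hence $D(\omega_1)\to-\infty$ and $\mathbb E_G\{1/\pi(\eta^*)\}\to\infty$. The true capture probabilities do not depend on $u$. Fixing a small $u$ and applying Lemma 1(a) proves (a).

(b) At the null fit, (8) equals $U_1$, which is positive and of order $n$ with probability tending to one. So (8) is positive in a neighbourhood of the null fit, including at $\tilde N\pm1$. In that neighbourhood, raising $w$ to one increases $\tilde\ell$, and the resulting value is at most the null maximum. The null fit is therefore a local maximum.

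Since $D(\omega_1)\ne0$, the true conditional law differs from the null law at $\beta^*$. Thus $\{L(\beta_0,w_0)-L(\check\beta,1)\}/n$ converges to a positive Kullback–Leibler divergence. By (7), the gap in $\tilde\ell$ is at least $L(\beta_0,w_0)-L(\check\beta,1)-O_p(\log n)$. ∎

### S6 Proof of Theorem 5

(a) Since $b_0=1$, we have $C_{00}=\mathbb E_G(v\kappa)$, and Lemma 1(b) gives the null limit. For $\omega_0$, the right side of (9) is zero by (4). So $D(\omega_0)>0$ and $S_0\to-\infty$ in probability.

(b) Suppose that $D(\omega)\ge0$ for all three-point designs with one covariate and all covariate-dependent inflation. We show that $b=b_\omega$ is constant.

Take distinct linear predictors $\eta,\eta_1,\eta_2$. Use Model 2 with $w=1-u$ at $\eta$ and $w=1$ at the other two points. Lemma 1(c) gives $\{1+\kappa(\eta)\}b(\eta)\ge(\Pi b)(\eta)$. Letting the mass at $\eta$ tend to zero, we obtain
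$$
\{1+\kappa(\eta)\}b(\eta)\ge\frac{(\eta_2-\eta)b(\eta_1)+(\eta-\eta_1)b(\eta_2)}{\eta_2-\eta_1}.
$$
Send $\eta_1$ to infinity on the side of $\eta$ opposite to $\eta_2$. Since $b>0$, we get $\{1+\kappa(\eta)\}b(\eta)\ge b(\eta_2)$. Thus $\sup b$ is finite and is at most $(1+\kappa)b$ everywhere. By (6), $b(\eta)\to\sup b$ as $\eta\to-\infty$.

If $b$ were not constant, there would therefore be $\eta_1<\eta_2$ with $b(\eta_1)>b(\eta_2)$. As $\eta\to-\infty$, the right side of the display would tend to $+\infty$ while the left side stayed bounded. This is a contradiction.

(c) For Poisson counts,
$$
m=\frac\theta2+\frac\theta2\coth\frac\theta2-1,\qquad v-m=1-\Big\{\frac{\theta/2}{\sinh(\theta/2)}\Big\}^2>0 . \tag{11}
$$
The inequalities $1\le x\coth x\le1+x^2/3$ and $\sinh x\le xe^{x^2/6}$ give
$$
\theta/2\le m\le\theta/2+\theta^2/12,\qquad v-m\le\theta^2/12 .
$$
Therefore $A-1-v\ge\theta^3/24\ge3(v-m)^2/v$. Writing $b=b_2$, we obtain
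$$
\kappa b^2=(A-1)/v-b^2\ge(1-b)(4-2b). \tag{12}
$$

Next,
$$
(4m-3v)(e^\theta-1)^2=(\theta-4)e^{2\theta}+(3\theta^2-\theta+8)e^\theta-4 .
$$
The constant term of this series is zero. For $i\ge1$, the coefficient of $\theta^i/i!$ is $(i-8)2^{i-1}+3i^2-4i+8$. It equals $0,0,3,8,15,28,63$ for $i=1,\dots,7$, and is positive afterwards. Hence $3/4\le b<1$. Together with (12), this gives $(1-b)^2\le\kappa b^2/10$, and so $\rho_\infty^2\le1/11$.

For $b\in[3/4,1]$, (12) also gives
$$
b^2+\frac{(1-b)^2}\kappa\le\frac{b^2(5-3b)}{4-2b}\le\frac{11}{10}\{b^2-(b-\tfrac34)^2\}. \tag{13}
$$
The difference in the last inequality is $(4b-3)(60b^2-121b+66)/\{160(2-b)\}$, and the quadratic factor has no real roots.

Let $\bar b$ be the mean of $b$ under the law proportional to $v\kappa\,dG$, so that $C_{02}=\bar b\,C_{00}$. The right side of (13) is affine in $b$. Averaging (13) and using $\|b^\perp\|\le\|1-b\|$ therefore gives $C_{22}\le(11/10)\,\bar b^{\,2}C_{00}$. By the local limits in S2, the efficiency of $S_0$ under Model 2 is
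$$
\frac{C_{02}^2}{C_{00}C_{22}}\ge\frac{10}{11}.\qquad∎
$$
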